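# Tight Bounds for Online Placement of Multi-Component Applications on Identical Edge Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge computing systems are hierarchical, and so are many of their applications. Wang, Zafer, and Leung studied the online cycle-free placement of tree application graphs onto a tree of $N$ servers so as to minimize the maximum load. They obtained competitive ratio $O(\log^{1+H}N)$ for $H$ levels of unplaced junction nodes and asked whether this is best possible. Known lower bounds need costs that differ between servers. We consider identical servers, free links, and no pre-specified placements, so that only the cycle-free constraint remains, and we determine the optimal competitive ratio in this setting. For a physical tree of fixed depth $\Delta$, it is $\Theta(1)$, $\Theta(\log\log N)$, $\Theta(\log N/\log\log N)$, or $\Theta(\log N)$ according as $\min\{H,\Delta-1\}$ is $0$, $1$, $2$, or at least $3$. For unrestricted depth, it is $\Theta(1)$, $\Theta(\log N/\log\log N)$, or $\Theta(\log N)$ according as $H$ is $0$, $1$, or at least $2$. The lower bounds hold for randomized algorithms and unit demands. The matching algorithms are deterministic, and we do not claim that they run in polynomial time.

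## I. Introduction

An edge computing system consists of a core cloud, several layers of edge-clouds, and user devices. Applications made of several components arrive over time, and each must be placed without knowledge of later arrivals.

Wang, Zafer, and Leung [1] model the system and the applications as rooted trees. They require placements to be *cycle-free*: each component runs on the same server as its parent or on a server below it. Their algorithm is $O(\log^{1+H}N)$-competitive for the maximum load. Here $N$ is the number of servers, and $H$ is the largest number of unplaced junction (branching) nodes on a root-to-leaf path of an application. They leave the tightness of this bound open.

If a component can be barred from an arbitrary set of servers, an $\Omega(\log N)$ lower bound follows from classical scheduling [3]. That bound uses single-node applications, so it says nothing about junction nodes or cycle-freeness. We ask how far the guarantee can be improved when all servers are identical. Without the cycle-free constraint, and with free links, list scheduling would then be 2-competitive [2].

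### A. Motivating Example

Consider two regions of identical servers, each with one server at its top. Region A has $100$ gateways with $10^4$ devices each. Region B has $10^4$ gateways with $100$ devices each.

An application with unit demands and the shape of A runs on A with load 1. On B, either all of its 100 middle components use the top server, or one of them and its $10^4$ children share at most 101 servers. Both choices give load at least 100. An application with the shape of B does equally badly on A: either its $10^4$ middle components share 101 servers, or one of them shares a device with all its children.

Thus the shape of an application can confine it to part of the system. The competitive ratio depends on how many such restrictions can be expressed with $N$ servers.

### B. Related Work

Azar, Naor, and Rom [3] proved the bound $\Theta(\log N)$ for jobs with arbitrary sets of permitted servers. Aspnes et al. [4] gave the exponential potential method, as well as a constant ratio for related machines. When running time is ignored, their potential gives $O(\log N)$ for every $H$. Bansal et al. [5] obtained a poly-log ratio for shallow tree applications on general physical graphs. Constant ratios are known for jobs in a hierarchy of servers [6], and for identical servers with a fixed number of resource types [7].

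The lower bound closest to ours is due to Im, Kell, Panigrahi, and Shadloo [8]. They obtain $\Omega(\log N)$ with $O(\log N)$ resource types, using servers whose speeds differ from type to type. Proposition 3 below is an encoding in the same spirit, with tree shapes in place of resource types. To our knowledge, no super-constant lower bound was known for cycle-free placement on identical servers without further restrictions.

### C. Our Approach

For the lower bounds, we construct forests none of which fits onto the others, and use them to run the halving argument of [3]. One extra level of branching makes such a list of forests exponentially longer.

For the upper bounds, we use the potential of [4] with unequal weights. Up to a distortion polynomial in $c$, the relevant trees have only $2^{O(\log N/\log c)}$ shapes. Rounding the shapes would multiply the competitive ratio by the distortion. We use the rounded shapes only to design the weights and the available choices, so that the distortion is *added* to the ratio.

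### D. Main Results

Throughout, servers are identical, links are free, and no placement is pre-specified. Table I gives the optimal competitive ratio up to constant factors, which may depend on $\Delta$ when $\Delta$ is fixed.

**Table I. Optimal competitive ratio for junction depth at most $H$ and physical depth at most $\Delta$.**

| | $\Delta=1$ | $\Delta=2$ | $\Delta=3$ | fixed $\Delta\ge4$ | unrestricted |
|---|---|---|---|---|---|
| $H=0$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $H=1$ | $1$ | $\log\log N$ | $\log\log N$ | $\log\log N$ | $\frac{\log N}{\log\log N}$ |
| $H=2$ | $1$ | $\log\log N$ | $\frac{\log N}{\log\log N}$ | $\frac{\log N}{\log\log N}$ | $\log N$ |
| $H\ge3$ | $1$ | $\log\log N$ | $\frac{\log N}{\log\log N}$ | $\log N$ | $\log N$ |

1. Every entry is a lower bound for all randomized online algorithms, even when every application node has demand 1.
2. Every entry is attained by a deterministic online algorithm for arbitrary demands, with no restriction on running time.

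Section II formulates the problem, and Section III proves the lower bounds. Sections IV and V give algorithms for fixed and unrestricted depth. Section VI discusses the assumptions, and Section VII concludes.

## II. Problem Formulation

### A. Definitions

**Application Graph:** An application is a rooted tree whose nodes have demands $d_v>0$. A *junction node* has at least two children. The *junction depth* is the largest number of junction nodes on a root-to-leaf path.

**Physical Graph:** The physical graph $\mathcal Y$ is a rooted tree with at most $N$ nodes, known in advance. Its *depth* is the largest number of edges on a root-to-leaf path. Every node counts as its own ancestor and descendant.

**Mapping:** A placement $\pi$ maps application nodes to physical nodes so that $\pi(v)$ is a descendant of $\pi(u)$ whenever $v$ is a child of $u$. This is the cycle-free constraint of [1].

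**Costs:** The *load* of a physical node is the total demand placed on it. In the notation of [1], $K=1$, $d_{v\to n,1}=d_v$, and $b_{e\to l}=0$.

### B. Objective Function

Applications are placed irrevocably on arrival, and the cost is the maximum load. We write OPT for the smallest cost of an offline cycle-free placement. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every fixed sequence.

Let $\rho(H,\Delta,N)$ be the best ratio for applications of junction depth at most $H$, on the worst physical graph of depth at most $\Delta$. The value $\infty$ means no restriction. Logarithms are to base 2 unless indicated, and $N$ is sufficiently large.

*A Note on Doubling:* For an upper bound, it suffices to guarantee load $B$ whenever $\mathrm{OPT}\le1$. Round the optimum of the applications seen so far up to a power of two, scale by this value, and restart whenever it changes. The loads of the phases sum to at most $4B\cdot\mathrm{OPT}$.

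*A Note on Contraction:* Suppose an application is partitioned into downward paths, in each of which every node but the last has exactly one child. On a physical graph of depth $\Delta$, each path occupies at most $\Delta+1$ nodes. Move it entirely to the node carrying the largest share of its demand. The result is cycle-free, and every load grows by a factor of at most $\Delta+1$.

## III. Lower Bounds

Fix an integer $k\ge2$, and let $g=4k$.

### A. Basic Adversary

We use the following form of the halving argument of [3]. Suppose $\mathcal Y$ contains disjoint node sets $\mathcal P_w$ of equal size, called *pools*, indexed by $w\in\{0,1\}^k$. For a shorter word $u$, let $\mathcal P_u$ be the union of the pools whose index begins with $u$.

**Proposition 1 (Halving).** *Suppose that for every word $u$ with $|u|<k$ there is a batch $\mathcal B_u$ of applications such that:*

*(a) $\mathcal B_u$ can be placed with maximum load at most 2 inside $\mathcal P_{u0}$, and also inside $\mathcal P_{u1}$;*

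*(b) every placement of $\mathcal B_u$ with maximum load at most $k$ puts demand at least $|\mathcal P_u|/2$ on $\mathcal P_u$.*

*Then every randomized online algorithm has competitive ratio at least $k/6$.*

*Proof.* Choose $w$ uniformly at random, and present the batches of its $k$ proper prefixes in order of length. Offline, put $\mathcal B_u$ in the half of $\mathcal P_u$ that does not contain $\mathcal P_w$. These halves are disjoint, so $\mathrm{OPT}\le2$.

Let $J$ be the algorithm's final cost. Given a prefix $u$ and the algorithm's random bits, the placement of $\mathcal B_u$ is fixed, and $\mathcal P_w$ is uniform among the pools in $\mathcal P_u$. If this placement has maximum load at most $k$, then by (b) it adds at least $1/2$ in expectation to the average load of $\mathcal P_w$. Hence $\mathbb E J\ge(k/2)\Pr[J\le k]$. Also $\mathbb E J\ge k\Pr[J>k]$. Together these give $\mathbb E J\ge k/3$. ∎

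### B. When the Physical Graph Has Depth Two

**Proposition 2.** *We have $\rho(1,2,N)=\Omega(\log\log N)$, even for unit demands.*

*Proof.* Let $p=g^{2^k+1}$, and number the pools $1,\dots,2^k$ in lexicographic order. Pool $i$ consists of $p/g^i$ stars with $g^i$ nodes each. The star centers are the children of the physical root.

A word $u$ with $|u|<k$ corresponds to an interval $[\alpha,\beta]$ of at least two pools. The batch $\mathcal B_u$ consists of $|\mathcal P_u|/g^\alpha$ stars. Each has a center of demand $g^{\alpha-\beta}$ and $g^\alpha-1$ leaves of demand 1.

For $i\in[\alpha,\beta]$, a physical star of pool $i$ holds $g^{i-\alpha}$ of these applications with load at most 1. So each such pool holds $p/g^\alpha$ of them with load at most 1, which gives (a).

For (b), consider a placement with maximum load at most $k$. No application center lies on a leaf or in a pool $i<\alpha$. The subtree there has at most $g^{\alpha-1}$ nodes, and $kg^{\alpha-1}<g^\alpha-1$.

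The physical root and the star centers of pools $i>\beta$ number at most $2p/g^{\beta+1}$. Each holds at most $kg^{\beta-\alpha}$ application centers. Together they hold at most $p/(2g^\alpha)$, which is at most a quarter of the batch. The other applications lie entirely in $\mathcal P_u$, and each has demand at least $3g^\alpha/4$. This gives (b).

The physical graph has $1+2^kp=2^{O(2^k\log k)}$ nodes, so we can take $k=\Omega(\log\log N)$.

Finally, scale the demands to integers, and replace each node of demand $d$ by a path of $d$ unit nodes. This does not increase the optimum. By contraction, an algorithm for the new instance gives one for the old instance with at most three times the cost. ∎

### C. Encoding Restrictions by Shapes

In the rest of this section all demands are 1, so a forest can serve both as an application and as a host. A forest *fits* on a tree if it has a placement there with maximum load at most $k$.

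The *join* of some forests is the tree obtained by making all their roots children of a new root. A *padded join* may also have any number of extra leaves attached to the new root. A list of forests is *separating* if no member fits on a padded join of any subset of the other members. Every sublist of a separating list is separating.

**Proposition 3 (Encoding).** *Suppose there is a separating list of $2k$ forests with $S$ nodes in total, depth at most $\delta$, and junction depth at most $\eta$. Then*
$$\rho\big(\eta+1,\ \delta+2,\ 1+2k\,2^k(S+1)\big)\ge k/6 .$$

*Proof.* Index the forests as $G_{j,b}$, with $1\le j\le k$ and $b\in\{0,1\}$. For a word $u$ with $|u|\le k$, let $T_u$ be the join of $G_{1,u_1},\dots,G_{|u|,u_{|u|}}$, padded to exactly $S+1$ nodes.

Let $|w|=k$. If $u$ is a prefix of $w$, then $T_u$ can be placed on $T_w$ with load 1. Map the root and the forests identically, and map the extra leaves bijectively to the unused nodes. If $u$ is not a prefix of $w$, then $T_u$ contains a member of the list that $T_w$ lacks, so it does not fit on $T_w$.

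Let pool $\mathcal P_w$ consist of $2k$ copies of $T_w$, and let $\mathcal Y$ be the join of all pools. Let $\mathcal B_u$ consist of $2k\,2^{k-|u|}$ copies of $T_u$. Its total demand is $|\mathcal P_u|$, and (a) holds.

In a placement with maximum load at most $k$, at most $k$ copies use the physical root. This is at most half of the batch. Every other copy lies within one $T_w$, and hence within $\mathcal P_u$. So (b) holds, and Proposition 1 applies. ∎

### D. Constructing Separating Lists

**Proposition 4 (Stars and Paths).** *For every $n$, each of the following lists $G_1,\dots,G_n$ is separating and has at most $ng^{2n+1}$ nodes:*

1. *$G_s$ consists of $g^{n+1-s}$ stars with $g^s$ nodes each;*
2. *$G_s$ consists of $g^{2(n+1-s)}$ paths with $g^s$ nodes each, rooted at an end.*

*Proof.* The size bounds are immediate. Suppose $G_s$ fits on a padded join of other members.

In the first list, the root of the join and the star centers of the forests $G_t$ with $t>s$ number at most $2g^{n-s}$. They hold at most half of the centers of $G_s$. So some center lies on another node, whose subtree has at most $g^{s-1}$ nodes. That subtree must hold demand $g^s>kg^{s-1}$, a contradiction.

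In the second list, $|G_s|=g^{2n+2-s}$. The root and the forests $G_t$ with $t>s$ have at most $2|G_s|/g$ nodes, so they hold at most half of the demand. The rest of the join consists of paths and extra leaves with at most $g^{s-1}$ nodes each. A path of $G_s$ meets at most one of these, and puts at most $kg^{s-1}=g^s/4$ there. So at most three quarters of the demand is placed, a contradiction. ∎

These lists have size exponential in $n$. The next step reduces this at the price of one more level.

**Proposition 5 (Adding a Level).** *A separating list of $2n$ forests with $S$ nodes in total yields a separating list of $2^n$ forests with at most $(k+1)(S+1)$ nodes each. The depth and the junction depth increase by at most one.*

*Proof.* Index the given forests as $G_{j,b}$. For $w\in\{0,1\}^n$, let $T_w$ be the join of $G_{1,w_1},\dots,G_{n,w_n}$, and let $G'_w$ consist of $k+1$ copies of $T_w$.

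Suppose $G'_w$ fits on a padded join of other new forests. Some copy of $T_w$ avoids the root, so it fits on a single node or on some $T_{w'}$ with $w'\ne w$. In either case, some $G_{j,w_j}$ fits on a join of other given forests, a contradiction. ∎

**Corollary 1.** *Even for unit demands, $\rho(2,3,N)$ and $\rho(1,\infty,N)$ are $\Omega(\log N/\log\log N)$, while $\rho(3,4,N)$ and $\rho(2,\infty,N)$ are $\Omega(\log N)$.*

*Proof.* Stars have depth and junction depth 1, and paths have junction depth 0. Apply Proposition 3 to the two lists of Proposition 4 with $n=2k$. The physical graphs have $2^{O(k\log k)}$ nodes, which gives the first two bounds.

For the other two, start from lists of length $2\lceil\log 2k\rceil$, which have $2^{O(\log^2k)}$ nodes. Apply Proposition 5, keep $2k$ of the resulting forests, and apply Proposition 3. The physical graphs now have $2^{k+O(\log^2k)}$ nodes. ∎

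Since $\rho$ is monotone, Proposition 2 and Corollary 1 give all the lower bounds in Table I.

## IV. Online Placement Algorithms for Fixed Depth

From now on we assume $\mathrm{OPT}\le1$.

### A. Alternative Objective Function

Consider resources $r$ with weights $y_r>0$ and accumulated loads $z_r$, initially zero. Each application has a finite set of *options*, each of which adds a nonnegative load vector. The *greedy rule* chooses an option minimizing the resulting value of
$$\Phi=\sum_r y_re^{\theta z_r}.$$
The following is a weighted form of the analysis in [4].

**Proposition 6.** *Suppose each application has a possibly random reference option whose entries never exceed $C$. Suppose also that the expected total reference load of every resource is at most $C$. With $\theta=1/(4C)$, the greedy rule keeps $\Phi\le2\sum_ry_r$.*

*Proof.* Let $z_r$ denote the final loads. Since $e^x-1\le2x$ on $[0,1]$, an application with reference option $\ell$ increases $\Phi$ by at most $2\theta\sum_ry_re^{\theta z_r}\mathbb E\ell_r$. Summing over applications gives $\Phi-\sum_ry_r\le2\theta C\Phi=\Phi/2$. ∎

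Taking the physical nodes as resources, with $y_r=1$, gives the known bound $\rho(\infty,\infty,N)=O(\log N)$.

### B. When the Depth Is at Most Two

In a tree of depth at most two, the subtrees of the root's children are stars, possibly with a single node. We *trim* the tree by deleting leaves until each star's size is rounded down to a power of two. The contents of the deleted leaves can be moved to distinct remaining nodes of the same star, so the optimum at most doubles.

The *groups* of a trimmed tree are its root, the centers of all stars of a given size, and the leaves of all stars of a given size. There are at most $R=2\lfloor\log N\rfloor+3$ nonempty groups. The load of a group is the average load of its nodes.

**Proposition 7 (Spreading).** *Suppose placements of forests on a trimmed tree arrive online. Each has maximum load at most $b$, and the accumulated load of every group is at most $Z$. Then they can be modified online so that every node has load at most $2Z+3b$.*

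*Proof.* Call what one placement puts on one star a *block*. Its size is its load on the center plus its average load on the leaves, if any. This is at most $2b$.

Among the stars with the same number of nodes, send the block to one that has received the least total size. Each star then receives total size at most $2Z+2b$. Within that star, send the contents of each leaf of the block to the currently least loaded leaf. No leaf exceeds the average by more than $b$. These moves preserve cycle-freeness. ∎

**Proposition 8.** *We have $\rho(\infty,1,N)=O(1)$ and $\rho(\infty,2,N)=O(\log\log N)$.*

*Proof.* Trim $\mathcal Y$, and use its groups as resources of weight 1. The options are the placements with maximum load at most 2. Proposition 6 with $C=2$ bounds every group load by $8\ln(2R)$. At depth one there are only two groups, so the bound is $8\ln4$. Apply Proposition 7 with $b=2$. ∎

### C. When the Depth Is Three

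Call the subtrees of the root's children *regions*, and trim each of them. Let $c=\lceil(\log N)^{1/3}\rceil$ and $D=\lfloor\log_cN\rfloor$.

*1) Algorithm Design:* Let $M_t(x)$ be the number of stars with at least $c^t$ nodes in region $x$. The *type* of $x$ is the sequence $\lfloor\log_cM_t(x)\rfloor$ for $0\le t\le D$, with entry $-1$ when $M_t(x)=0$. This sequence is nonincreasing, so the number $T$ of types is at most $\binom{2D+2}{D+1}\le4^{D+1}$.

If $x$ and $x'$ have the same type, there is a cycle-free map from $x$ to $x'$ with at most $c^2$ preimages per node. To construct it, map root to root and sort the stars of both regions by decreasing size. Send the $i$th star of $x$ to the $\lceil i/c\rceil$th star of $x'$. If the former has size in $[c^t,c^{t+1})$, then $i\le M_t(x)<cM_t(x')$. So the latter exists and has at least $c^t$ nodes. We can therefore map center to center and put at most $c$ nodes of the source star on each target node.

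A *piece* $p$ is what a placement of one application, with maximum load at most 2, puts on one region $x$. Let $u_p\le2R$ be the sum of its group loads on $x$. On every region $x'$ of the same type, $p$ has a placement with
$$\text{node loads}\le2c^2,\qquad\text{sum of group loads}\le Rc^2u_p.\tag{1}$$
Indeed, randomly permute the equal-sized stars of $x$ and the leaves of each star, and then apply the map above. The first bound always holds. Each node of $x'$ has expected load at most $c^2u_p$, so some outcome satisfies the second. Fix such a placement for each $x'$, keeping the original one for $x'=x$.

The resources are the physical root, the groups of all regions, and one *counter* per region. An option consists of a placement with maximum load at most 2 and, for each of its pieces, a destination region of the same type. The piece adds its group loads at the destination, and adds $u_p/R$ to that region's counter.

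The root has weight 1. A resource of a region has weight $1/m$, where $m$ is the number of regions of that type. We run the greedy rule with $\theta=1/8$, and apply Proposition 7 to the pieces in each region.

*2) Competitive Ratio:*

**Proposition 9.** *We have $\rho(\infty,3,N)=O(\log N/\log\log N)$.*

*Proof.* An optimal placement, with every piece left in its own region, gives reference options with $C=2$. Hence $\Phi\le\bar\Phi:=2+2T(R+1)$. The root therefore has load at most $8\ln\bar\Phi$, and every counter is at most $\Lambda:=8\ln(N\bar\Phi)$.

Consider the state just after an application is placed. Suppose one of its pieces $p$ has added load $\ell$ to a group $r$. Removing $p$ would lower $\Phi$ by at least
$$\frac1m\,\theta\ell\,e^{\theta(z_r-2c^2)}.$$
Now reinsert $p$ in a uniformly random region of its type. By (1) and $e^x-1\le xe^x$, this raises $\Phi$ in expectation by at most
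$$\frac{\bar\Phi}m\,\theta Rc^2u_p\,e^{2\theta c^2}.$$
Every outcome is an option, and the chosen option minimizes $\Phi$. Therefore
$$\ell\le\bar\Phi Rc^2\,e^{\theta(4c^2-z_r)}\,u_p.\tag{2}$$

Let $B=4c^2+8\ln(\bar\Phi R^2c^2\Lambda)$. By the bound on the counter, the values $u_p$ of all pieces sent to one region sum to at most $R\Lambda$. So by (2), the steps that end with $z_r>B$ add at most 1 to $z_r$ in total. Every group load is thus at most $B+1$.

Proposition 7 with $b=2c^2$ now gives maximum load $O(c^2+\log T+\log\log N)$, which is $O(\log N/\log\log N)$. ∎

### D. When There Are Few Junction Levels

**Proposition 10.** *With $A=(\Delta+2)^{H+1}$, we have*
$$\rho(H,\Delta,N)\le(\Delta+1)A\cdot\rho(\infty,H+1,AN),$$
*and the reduction is deterministic.*

*Proof.* Merge every application node that has exactly one child with that child. The applications now have depth at most $H$. By contraction, the optimum grows by a factor of at most $\Delta+1$.

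Build a tree $\mathcal Y'$ whose nodes are the sequences of at most $H+1$ nodes of $\mathcal Y$, each term a descendant of the previous one. The root is the empty sequence, and the parent of a sequence is obtained by deleting its last term. Then $\mathcal Y'$ has depth $H+1$.

A placement on $\mathcal Y$ lifts to $\mathcal Y'$ without increasing the cost: send each application node to the sequence of images of its ancestors. Conversely, map each sequence to its last term, and the empty sequence to the root. This map is cycle-free and has at most $A$ preimages per node. So we can run an algorithm on $\mathcal Y'$ and map its placements back. ∎

Together with the general $O(\log N)$ bound, Propositions 8–10 give the first four columns of Table I.

## V. Online Placement Algorithms for Unrestricted Depth

Only $H=0$ and $H=1$ remain. The *height* $h(n)$ of a physical node is the number of nodes on a longest downward path from $n$. Linking each non-leaf to one child of greatest height partitions $\mathcal Y$ into *long paths* [10]. A long path with $s$ nodes has heights $s,\dots,1$. We call a linear application graph a *chain*.

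**Proposition 11 (Chains on a Path).** *Let $b\ge1$. Suppose chains arrive online on a path of $s$ physical nodes. Each node demand is at most 1, each chain has demand at most $bs$, and the total demand is at most $Zs$. Then they can be placed with maximum load at most $3(b+Z)$.*

*Proof.* Lay the chains end to end on a tape of length $2bs$, starting a new tape when the next chain does not fit. At most $1+Z/b$ tapes are used. Divide each tape into $s$ cells of length $2b$. An application node that starts in cell $i$ goes to physical node $i$. Each tape adds at most $2b+1\le3b$ to any load. ∎

### A. When There Is No Junction Node

**Proposition 12.** *We have $\rho(0,\infty,N)=O(1)$.*

*Proof.* We apply the related-machines rule of [4] to the long paths. A long path with $s$ nodes is *open* while its assigned demand is at most $2s$. A chain of demand $\ell$ goes to a shortest open path with $s\ge\ell/2$. If this always succeeds, Proposition 11 applies with $b=2$ and $Z=4$.

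Suppose it fails. Let $\sigma<\ell/2$ be the largest size of an open path, or 0 if none is open. Let $n_\sigma$ be the total size of the paths longer than $\sigma$. None of them is open, and every chain assigned to them has demand above $2\sigma$. Counting also the current chain, the chains of demand above $2\sigma$ have total demand above $2n_\sigma$.

In an optimal placement, each such chain puts at most $\sigma$ on nodes of height at most $\sigma$. So it puts more than half of its demand on higher nodes, of which there are at most $n_\sigma$. This contradicts $\mathrm{OPT}\le1$. ∎

### B. When There Is One Junction Node

**Proposition 13.** *We have $\rho(1,\infty,N)=O(\log N/\log\log N)$.*

*Proof.* See the Appendix. ∎

Here the subtrees that could host an application are nested, so we assign types to applications instead of regions. Resources that are scarce for a type receive a large weight in $\Phi$. Where resources are plentiful, a small share is reserved for that type in advance. This completes Table I.

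## VI. Discussion

**Does Pre-Specifying Junction Nodes Help?** The bounds of [1] are best when all junction nodes are placed beforehand. On identical servers, this can make the online problem harder.

Take a complete binary tree of depth $k$, and attach a pool of $4k$ leaves to each bottom node. Let $\mathcal B_u$ be a unit-demand star with $|\mathcal P_u|$ leaves whose center must be placed on node $u$. Fewer than $|\mathcal P_u|/(2k)$ descendants of $u$ lie outside the pools, so (b) holds. Condition (a) holds apart from the centers, which occupy distinct nodes outside the pools. The proof of Proposition 1 then gives $\Omega(\log N)$, matching [1]. By Proposition 13, stars with free centers admit a smaller ratio.

**Multiple Resource Types:** With $K$ resource types and identical servers, replacing each demand vector by the sum of its entries changes costs by a factor of at most $K$. Table I therefore holds for every fixed $K$.

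**Performance Bound Comparison:** Our instances belong to the model of [1], so the lower bounds limit every improvement of its algorithms, whatever the running time. Our upper bounds show that these limits are exact for identical servers with free links. Unlike [1], they do not cover link costs, and they rely on exact minimization of $\Phi$. We leave open which entries can be attained in polynomial time, and how they change when links have costs.

## VII. Conclusions

We have determined, up to constant factors, the optimal competitive ratio of cycle-free placement on identical servers with free links and no pre-specified nodes. The result covers every junction depth and every fixed or unrestricted physical depth, and exactly four growth rates occur. With three junction levels and physical depth four, the shapes of the trees alone force the same order of competitive ratio as arbitrary placement restrictions.

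## Appendix: Proof of Proposition 13

We use the rounding theorem of Shmoys and Tardos [9] in the following form, obtained by decomposing their fractional matching into integral ones.

*Given a fractional assignment of jobs to unrelated machines, there is a random integral assignment with the same marginals. In every outcome, each machine's load exceeds its fractional load by at most the largest load of a single job fractionally assigned to it.*

### A. Jobs and Machines

Applications of total demand at most 1 are placed whole, by a separate run of list scheduling. They contribute load at most 2. At most $N$ applications remain.

Each remaining application has a *stem*, running from its root to its junction node, and *legs*, which are the chains below the junction node. An application without a junction node is all stem. Add $1/N$ to the demand of the last stem node, and attach to it a new leg of demand $1/N$. The optimum is now at most 3. Divide all demands by 3, and fix a placement $\pi^*$ of cost at most 1 for the analysis.

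Let $c=\lceil\sqrt{\log N}\rceil$. A leg of demand $\ell$ has *level* $\max\{0,\lfloor\log_c\ell\rfloor\}$. The *parts* of an application are its stem and, for each level that occurs, the set of legs of that level. Every part has demand in $[1/(3N),N]$. Each leg is a *job*, and a stem of demand $a$ is represented by $\lceil a\rceil$ equal jobs.

Every physical node is a *stem machine* of size 1. For $j\ge0$ and each long path with at least $2^j$ nodes, the nodes with heights in $(2^{j-1},2^j]$ form a *leg machine* of size $\lceil2^{j-1}\rceil$. The load of a machine $r$ is its assigned demand divided by its size $s_r$. For a set $S$ of machines, $|S|$ denotes their total size.

An application chooses a *position* $x$ in $\mathcal Y$. Its stem jobs are *eligible* on the ancestors of $x$. Its level-$t$ legs are eligible on the set $S_t(x)$ of leg machines that lie in the subtree of $x$ and have size at least $c^t/8$. One job adds load at most $8c$ to an eligible machine.

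It suffices to assign jobs to eligible machines with loads $O(\log N/\log\log N)$. The legs are then placed by Proposition 11 with $b=8c$. For the stem, sort its jobs from top to bottom, and divide its demand into $\lceil a\rceil$ equal intervals. A stem node that starts in the $i$th interval goes where the $i$th job went. Each job is replaced by at most three times its demand, and the result is cycle-free.

The placement $\pi^*$ gives a fractional assignment of the legs. Associate a node $n$ with $2^j\le h(n)<2^{j+1}$ to the leg machine with index $j$ on its long path. This machine lies in the subtree of $n$ and has size above $h(n)/4$. At most $2s_r$ nodes are associated with machine $r$.

In $\pi^*$, the upper half of the demand $\ell$ of a leg lies on nodes of height at least $\ell/2$. Assign the leg to their associated machines, in proportion to this upper half. We call this the *reference assignment*. Its machine loads are at most 4, and each job has load at most 8 on every machine it uses.

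### B. Types and Lanes

Let $\bar a$ be the stem demand rounded down to a power of two. Let $W_t$ be the total demand of the legs of level at least $t$, rounded down to a power of $c$ (zero stays zero). The *type* of the application is $(\bar a,W_0,W_1,\dots)$.

The *key* of a part consists of the type, the level (or the label "stem"), and the part's demand rounded down to a power of two, denoted $\bar W$. The sequence $W_t$ is nonincreasing, with $O(\log_cN)$ terms and $O(\log_cN)$ possible values. So the number of keys is
$$\kappa=2^{O(\log N/\log\log N)}.$$

Fix a type, and define
$$\nu(x)=\min_{t:\,W_t>0}|S_t(x)|/W_t .$$
By the reference assignment, at most $4\nu(x)$ applications of this type have their last stem node in the subtree of $x$ under $\pi^*$. The function $\nu$ does not decrease toward the root. Moreover, $\nu(x)\ge\nu(x')+\nu(x'')$ for incomparable descendants $x',x''$ of $x$.

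Let $F=\{x:\nu(x)\ge1/4\}$. Let $F'\subseteq F$ consist of the nodes that start a downward path in $F$ with at least $\bar a/3$ nodes. Both sets are closed under taking ancestors. By the properties of $\nu$, the nodes of $F'$ with $\lfloor\log\nu\rfloor=j$ form downward paths with pairwise incomparable tops.

If such a path has fewer than $\bar a/3$ nodes, extend it from its bottom, within $F$, to $\lceil\bar a/3\rceil$ nodes. The resulting paths are the *lanes* of the type. There are at most $L=O(\log N)$ values of $j$, so each node has at most $L$ lane tops among its ancestors.

For a lane $P$ with index $j$, let
$$m_P=\big\lceil\min\{|P|/\bar a,\ 2^j\}\big\rceil,\qquad m=\sum_Pm_P .$$
The bottom node $x$ of $P$ and every stem demand $a$ of this type satisfy
$$a/|P|\le6/m_P,\qquad\nu(x)\ge m_P/4.\tag{3}$$
For $m_P=1$, this follows from $|P|\ge\bar a/3$ and $x\in F$. For $m_P\ge2$, we have $|P|>\bar a$, so $P$ was not extended. Then $m_P\le2^j\le\nu(x)$ and $m_P\le2|P|/\bar a$.

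### C. Algorithm Design

Let $Q>1$ be a parameter fixed below. For each key and each lane $P$ of its type, put $\tau=Q\bar Wm_P$ and define the following.

- *Stem key.* Number the nodes of $P$ from the top, starting at 1. Those with number less than $\tau$ are *shared* for the key. If $|P|\ge\tau$, the first $\lceil\tau\rceil$ nodes form a *reserve*. It is *available* at every position that has all of them as ancestors.
- *Level-$t$ key.* For $x\in P$ with $|S_t(x)|<\tau$, the machines of $S_t(x)$ are shared for the key. If some $x\in P$ has $|S_t(x)|\ge\tau$, let $x_0$ be the lowest one. Then $S_t(x_0)$ is a reserve, available when lane $P$ is chosen with a position at or above $x_0$.

Each reserve has total size at least $\tau$. The shared machines of a key have total size at most $Q\bar Wm$.

For every lane, position on it, and part, either a reserve is available or all eligible machines are shared. For legs this is immediate. For stems, each ancestor of the position lies on some lane. If that ancestor is not shared, that lane's reserve is available.

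An option chooses a lane and a position on it. For each part, it either chooses an available reserve or assigns every job to an eligible shared machine. The resources are the machines and one counter for each pair of a key and a lane of its type. Using a reserve of lane $P$ adds $1/m_P$ to its counter. Its load on the machines is accounted for separately below.

There are at most $(2+\kappa)N$ resources. Give each of them weight $1/((2+\kappa)N)$. For every key for which a machine $r$ is shared, add $s_r/(Q\bar Wm)$ to its weight. The weights sum to at most $1+\kappa$. We run the greedy rule with $\theta=1/48$.

### D. Bounding the Potential and the Reserves

We construct reference options. Choose a uniformly random point in the middle third of the stem's demand, and let $x$ be the node carrying it in $\pi^*$. The path from $x$ to the image of the last stem node lies in $F$ and carries demand at least $a/3$. Hence $x\in F'$. Choose position $x$ and the lane whose unextended path contains it.

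Use reserves whenever they are available. Otherwise, assign the stem jobs in proportion to where $\pi^*$ puts the upper third of the stem, and assign legs by the reference assignment. Then round. The expected total load of a machine is at most 4, and one option adds at most 12.

The expected number of applications of the type that choose lane $P$ is at most $3|P|/\bar a$. It is also at most $8\cdot2^j$, and hence at most $8m_P$. So the expected reference load of each leg counter is at most 8.

If $P$ has a stem reserve, then $|P|/\bar a>m_P$, which forces $m_P\ge2^j$. At most $8\cdot2^j$ applications of the type have positions in the subtree of its top. So stem counters also have reference load at most 8.

Proposition 6 now applies with $C=12$. For every resource,
$$\Phi\le2(1+\kappa),\qquad z_r\le\Lambda:=\big\lceil48\ln\big(2(1+\kappa)(2+\kappa)N\big)\big\rceil=O(\log N).\tag{4}$$

In particular, a reserve of lane $P$ is used at most $\Lambda m_P$ times. Each use has demand below $2\bar W$. Its jobs have demand at most $p=\min\{2\bar W,c^{t+1}\}$, where $t=0$ for stems. They can therefore be split into $\lceil2\bar W/p\rceil$ bundles of demand at most $2p$.

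Give the reserve $\Lambda m_P\lceil2\bar W/p\rceil$ *slots* of demand $2p$, each to hold one bundle. Their total demand is at most $8\Lambda\bar Wm_P$. Spread over the reserve in proportion to machine size, they create load at most $8\Lambda/Q$.

A machine belongs to at most $\kappa L$ reserves. We set $Q=8\Lambda\kappa L$, so that all slots together have fractional load at most 1. One slot adds load at most $16c$. By the rounding theorem, the slots can be fixed before the first arrival with load at most $1+16c$ on every machine.

### E. Bounding the Shared Machines

We first bound the increase $\Gamma$ of $\Phi$ caused by one application, by comparing with a random trial option. Choose lane $P$ with probability $m_P/m$, and take its bottom node $x$ as the position.

If $P$ has a stem reserve, use it. Otherwise all nodes of $P$ are shared, and we spread the stem evenly over them. By (3), this gives load at most $6/m_P\le4c/m_P$.

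Also by (3), the legs of level at least $t$ have total demand at most $cW_t\le(4c/m_P)|S_t(x)|$. The sets $S_t(x)$ are nested, so filling them from the highest level downward gives a fractional assignment with loads at most $4c/m_P$. Leg parts with an available reserve use it instead. Then round.

Every entry of this option is at most $12c$. It uses only counters of $P$ and machines in the subtree of the top of $P$. So each resource receives expected load at most $4cL/m$. By (4) and $e^x-1\le xe^x$,
$$\Gamma\le2(1+\kappa)\,\theta e^{12\theta c}\,\frac{4cL}m .\tag{5}$$

Now suppose the greedy rule puts a job of some part on a shared machine $r$. With loads taken after this step, write $\mu_{r'}=y_{r'}e^{\theta z_{r'}}/s_{r'}$ for each machine $r'$.

Moving the job to another machine $r'$ used by the same part gives another option, so it cannot lower $\Phi$. The job has load at most $8c$ on either machine. Hence $\mu_{r'}\ge e^{-16\theta c}\mu_r$.

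Let $V_{r'}$ be the demand that the part puts on $r'$. Then $\sum_{r'}V_{r'}\ge\bar W$ and $V_{r'}/s_{r'}\le\Lambda$. Using $1-e^{-x}\ge x/(1+x)$, we get
$$\Gamma\ge\sum_{r'}y_{r'}e^{\theta z_{r'}}\big(1-e^{-\theta V_{r'}/s_{r'}}\big)\ge\frac{\theta\bar We^{-16\theta c}\mu_r}{1+\theta\Lambda}.\tag{6}$$

Since $r$ is shared for this key, $\mu_r\ge e^{\theta z_r}/(Q\bar Wm)$. Combining this with (5) and (6) gives
$$e^{\theta z_r}\le8(1+\kappa)\,cLQ\,(1+\theta\Lambda)\,e^{28\theta c}.$$
So after every step that adds load to $r$, we have $z_r=O(c+\log\kappa+\log\log N)=O(\log N/\log\log N)$. Adding the load $1+16c$ of the slots completes the proof. ∎
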